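# HOW MUCH STATIONARITY DOES FORECASTING NEED? SHARP RATES FOR ADDITIVE MODELS WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forecasting guarantees that avoid mixing conditions typically assume strict stationarity or condition on the whole past. We determine what can be guaranteed when only the $k$-dimensional marginals of a series are invariant under time shifts. For the unit ball of any normalized, anchored additive kernel, the minimax risk with unlimited data is $(1+o(1))k^{-2}$. For sparse additive models with $p$ candidate variables it has exact order $\min\{1,(\log 2p)^2/k^2\}$. Thus no finite order of stationarity permits uniformly consistent forecasting, yet order $k$ is worth quadratically more than $k$ observations. With $T$ observations and innovations of possibly infinite variance, the minimax risk for Sobolev additive models is the i.i.d. rate plus $k^{-2}$, up to a factor $\log^2k$ in the second term. We also determine, to the same precision, the effect of a small drift in the marginals.

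## 1 INTRODUCTION

Additive models for time series are usually analysed under strict stationarity and a mixing condition (Yang et al., 2018; Zhou & Raskutti, 2019). Kuznetsov & Mohri (2020) remove both assumptions from forecasting bounds, using a discrepancy between conditional laws given the past. That discrepancy can be large even for a stationary series. Wang et al. (2022) seek a stronger guarantee for heavy-tailed additive models. They assume no mixing, and their discrepancy compares only the unconditional laws of single observations.

Their proposal raises a basic question. Can stable marginal laws take the place of mixing, and if so, marginals of what dimension? We answer it as follows.

- *The value of stationarity of order $k$.* With unlimited data, the minimax risk lies between $(k+2)^{-2}$ and $(k-1)^{-2}$, whatever the kernel (Theorem 1). Selecting among $p$ variables multiplies the risk by a factor of exact order $\log^2(2p)$. The upper bound in this case comes from an entropy bound valid for every compact class (Theorem 2).
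- *Finite samples, heavy tails and drift.* We bound the risk of a polynomial-time robust forecaster on non-stationary series, using a discrepancy between $k$-dimensional marginals (Theorem 3). For small discrepancies the bound is minimax optimal up to $\log^2k$ (Theorem 4). If the i.i.d. rate is $T^{-\zeta}$, stationarity of order $T^{\zeta/2}$ is necessary to attain it, and order $T^{\zeta/2}\log T$ is sufficient.

**Related works**: Under strict stationarity, averaging an online learner over its starting time converts regret into a forecasting bound; see, e.g., Han et al. (2021). Under stationarity of order $k$, this argument applies only to the last $k$ observations. It gives $\min(T,k)^{-\zeta}$ with $\zeta<1$, the best previously available bound that we know. We apply the same averaging to the learner of Vovk (2001) and Azoury & Warmuth (2001), with a growing Huber threshold as in Sun et al. (2020). The new step is the analysis of windows much longer than $k$. Brock & Nagler (2026) sharpen marginal discrepancies for weighted risk minimization, while their estimation bounds retain a measure of dependence.

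Our tools come from the polynomial method. The quadratic scale is that of approximate inclusion–exclusion and of the approximate degree of OR (Linial & Nisan, 1990; Nisan & Szegedy, 1994). Its dual form is bounded indistinguishability (Bogdanov et al., 2016), and our drift bounds parallel the degree–weight trade-off of Bogdanov & Williamson (2017). Theorem 2 adapts two ideas from quantum query complexity: Grover search for counterexamples under a fixed budget (Salmon et al., 2023), and polynomials in the size of a hidden subspace (Koiran et al., 2007). These works do not consider shift invariance or forecasting.

Table 1: Forecasting guarantees without mixing

| | Kuznetsov & Mohri | Standard window averaging | This paper |
|---|---|---|---|
| Laws compared | Conditional on the past | Whole windows | $k$-dimensional marginals |
| Risk at order $k$ | Path dependent | $\min(T,k)^{-\zeta}$ | $T^{-\zeta}+k^{-2}\log^2k$ |
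| Lower bound in $k$ | None | None | $k^{-2}$ |

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. All proofs are in the appendices.

## 2 PRELIMINARY

Let $Z^t=(X^t,Y^t)$, $t\in\mathbb Z$, take values in $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^p$ is compact. Let $\mathcal F$ be a class of continuous functions $\mathcal X\to[-1,1]$. Write $\mathcal G^t$ for the $\sigma$-field generated by $X^t$ and $(Z^i)_{i<t}$, and fix $c\in(0,1]$.

**Assumption 1.** *For some $f^*\in\mathcal F$ and all $t$,*
$$Y^t=f^*(X^t)+\varepsilon^t,\qquad \mathbb E[\varepsilon^t\mid\mathcal G^t]=0,\qquad \mathbb E[|\varepsilon^t|^{1+c}\mid\mathcal G^t]\le1.$$

The inputs may depend on past innovations. When $c<1$, the variance may be infinite.

**Definition 1.** *The discrepancy of order $k$ is*
$$\mathrm{disc}_k=\sup_{t_1<\dots<t_k}\mathrm{TV}\big(\mathrm{Law}(Z^{t_1},\dots,Z^{t_k}),\ \mathrm{Law}(Z^{t_1+1},\dots,Z^{t_k+1})\big).$$
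*The series is stationary of order $k$ if $\mathrm{disc}_k=0$.*

Strict stationarity is stationarity of every order. The discrepancy of Wang et al. (2022) vanishes already at order one.

A forecaster $\hat y$ is a measurable function of $Z^1,\dots,Z^T,X^{T+1}$. The minimax risk is
$$R_T(\mathcal F,k,\delta)=\inf_{\hat y}\ \sup\ \mathbb E\big(\hat y-f^*(X^{T+1})\big)^2,$$
where the supremum is over series satisfying Assumption 1 and $\mathrm{disc}_k\le\delta$. This risk is nonincreasing in $T$. We put $R_\infty(\mathcal F,k)=\lim_TR_T(\mathcal F,k,0)$.

**Remark 1.** For i.i.d. data, this risk is the expected squared $L_2$ error under the input law. Without mixing, the latter cannot be controlled. Let $X^t=X^0$ be uniform on $\{x_0,x_1\}$, and let $f^*=\pm g$ with $g(x_0)=0$ and $g(x_1)=1$. With probability $1/2$ the data say nothing about the sign. Thus Theorem 1 of Wang et al. (2022) does not hold as stated, and we measure error at the realized input.

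## 3 METHOD

### 3.1 A ROBUST ADDITIVE FORECASTER

Let $K=K_1+\dots+K_p$ be an additive Mercer kernel, normalized so that $\max_xK(x,x)=1$. Let $\mathcal B_K$ be the unit ball of its reproducing kernel Hilbert space. Put $\phi(x)=K(x,\cdot)$ and
$$\Sigma_\mu=\int\phi\otimes\phi\,d\mu,\qquad \Gamma(\lambda)=\sup_\mu\log\det(I+\Sigma_\mu/\lambda),$$
where $\mu$ ranges over probability measures on $\mathcal X$.

Fix a window $n\le T$, a penalty $\lambda\in(0,1]$ and a threshold $\sigma\ge1$. Write $\phi^t=\phi(X^t)$. Pass the responses through Huber's score, $U^t=\max\{-\sigma,\min\{Y^t,\sigma\}\}$. For $1\le m\le n$, set
$$\Sigma^t_m=\frac1n\sum_{i=t-m+1}^t\phi^i\otimes\phi^i,\qquad v_m^t=\frac1n\sum_{i=t-m+1}^{t-1}U^i\phi^i.$$
The forecaster is
$$\hat y=\frac1n\sum_{m=1}^n\hat y_m^{T+1},\qquad \hat y_m^t=\langle\phi^t,(\lambda I+\Sigma_m^t)^{-1}v_m^t\rangle.\tag{1}$$
Computing it requires $n$ linear systems of size at most $n$.

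### 3.2 ASYMPTOTIC THEORY ANALYSIS

#### 3.2.1 Forecasting under stationarity of finite order

**Assumption 2.** *The kernel is anchored: $K(x_0,x_0)=0$ for some $x_0$.*

This is the convention that identifies additive components by making them vanish at a base point. Only the lower bounds use it.

**Theorem 1.** *Under Assumption 2, for every $k\ge2$,*
$$\frac1{(k+2)^2}\le R_\infty(\mathcal B_K,k)\le\frac1{(k-1)^2}.$$
*The lower bound also holds for $k=1$, and holds without noise.*

**Remark 2.** The series in the lower bound has the same $k$-dimensional marginals as a strictly stationary series. Consider any discrepancy that depends only on these marginals and vanishes under strict stationarity. A mixing-free risk bound based on it must remain at least $(k+2)^{-2}$ at zero discrepancy.

For an integer $\alpha\ge1$, let $W$ be the Sobolev space of functions on $[0,1]$ with $g(0)=0$ and norm $\|g\|_W^2=\sum_{i=1}^\alpha\int(g^{(i)})^2$. Then $\|g\|_\infty\le\|g\|_W$, with equality for $g(x)=x$. The sparse additive class on $[0,1]^p$ is
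$$\mathcal S_{p,s}=\Big\{\sum_{j\in S}f_j(x_j):\ |S|\le s,\ \sum_{j\in S}\|f_j\|_W\le1\Big\}.$$

**Theorem 2.** *(a) Let $\mathcal F$ be compact in the supremum norm, with covering numbers $N(\gamma)$. Put $H(\gamma)=\max\{1,\lceil\log_2N(\gamma)\rceil\}$. For $k\ge2$ and an absolute constant $C$,*
$$R_\infty(\mathcal F,k)\le C\sum_{j\ge1}4^{-j}\min\Big\{1,\frac{H(2^{-j})^2}{k^2}\Big\}.$$
*(b) Let $\alpha\ge2$ and $s\ge1$. For all $p,k\ge1$, with constants depending only on $s$ and $\alpha$,*
$$R_\infty(\mathcal S_{p,s},k)\asymp\min\Big\{1,\frac{\log^2(2p)}{k^2}\Big\}.$$

So with unlimited data, the sparse additive risk tends to zero if and only if $k/\log(2p)\to\infty$.

#### 3.2.2 Forecasting non-stationary time series from finite samples

**Theorem 3.** *Let Assumption 1 hold with $\mathcal F=\mathcal B_K$. For all positive integers $b,\ell,k$ with $2b\ell<k$, the forecaster (1) satisfies*
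$$\mathbb E\big(\hat y-f^*(X^{T+1})\big)^2\le8\lambda+\frac{256}{\sigma^{2c}}+\frac{32\sigma^{1-c}\Gamma(\lambda)}n+\frac{\sigma^2}{\lambda^2}\Big(24e^{-2\ell\sqrt{\min\{b\lambda,1\}}}+4\cdot36^\ell\,n\,\mathrm{disc}_k\Big).$$

The forecaster does not depend on $b$ or $\ell$, and the window $n$ is not restricted by $k$.

Now take $K(x,x')=p^{-1}\sum_jK_W(x_j,x_j')$, where $K_W$ is the kernel of $W$. This kernel is normalized and anchored. Put
$$\zeta=\frac{2\alpha c}{\alpha(1+c)+c}.$$

**Theorem 4.** *There are $A,C>0$, depending only on $p,\alpha,c$, with the following property. Let $T\ge1$, $k\ge2$ and $0\le\delta\le k^{-A}$, and put $L=\min\{k,\log(1/\delta)\}$. Then*
$$C^{-1}\Big(T^{-\zeta}+\frac1{kL}\Big)\le R_T(\mathcal B_K,k,\delta)\le C\Big(T^{-\zeta}+\frac{\log^2k}{kL}\Big).$$
*The lower bound of order $T^{-\zeta}$ holds already for i.i.d. observations.*

**Corollary 1.** *For series stationary of order $k=k(T)$, the i.i.d. minimax rate is attainable if $k\ge T^{\zeta/2}\log T$. It is unattainable if $k=o(T^{\zeta/2})$.*

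This is the case $\delta=0$, $L=k$ of Theorem 4. For $\alpha=2$ and finite variance, the rate is $T^{-4/5}$ and the critical order is about $T^{2/5}$.

**Remark 3.** The quadratic gain requires very stable marginals. Up to logarithms, the second term is $k^{-2}$ for exponentially small drift and $k^{-1}$ for polynomially small drift.

## 4 EXAMPLES

*Example A.* Draw one of three regimes, with probabilities $1/9$, $2/3$ and $2/9$. Given the regime, let the $X^t$ for $t\ne T+1$ be independent Bernoulli variables with mean $0$, $1/4$ or $3/4$, respectively. Let $X^{T+1}$ be $1$, $0$ or $1$, respectively.

Every $X^t$ has mean $1/3$, and every product at two distinct times has mean $1/6$. So the series is stationary of order two. Yet with probability $1/9$, the input $1$ first appears at time $T+1$. Under strict stationarity this probability would be at most $1/(T+1)$.

*Example B.* Stationarity up to a given order is classically defined through moments (Priestley, 1981), with order two being weak stationarity. The same law holds in that setting.

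**Corollary 2.** *Consider series $Y^t=aY^{t-1}+\varepsilon^t$ with $|a|\le1/2$, $|Y^t|\le1$ and martingale difference innovations. Suppose that all joint moments of total degree at most $k$ are shift invariant, where $k\ge2$. The minimax risk of forecasting $aY^T$ from $Y^0,\dots,Y^T$ lies between*
$$\frac1{16(k+2)^2}\qquad\text{and}\qquad C\Big(\frac{\log^2k}{k^2}+\frac{\log2T}T\Big).$$

In particular, weak stationarity does not permit uniformly consistent forecasting even for a bounded, stable AR(1) series.

## 5 CONCLUSION

Shift invariance of $k$-dimensional marginals can replace mixing, at a cost of order $k^{-2}$ that no amount of data removes. Several refinements remain open. Theorem 4 has a gap of $\log^2k$, covers only small drift, and uses tuning that depends on $k,\delta,\alpha,c$. The upper bound in Theorem 2 concerns the limit $T\to\infty$, and we have not determined its dependence on $s$.

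## A PROOF SKETCH

Stationarity of order $k$ preserves the mean of any sum of terms that each involve at most $k$ observations. The sum itself may involve the whole sample. For the upper bounds, we dominate or approximate the forecasting loss by such a sum. For the lower bounds, we give time $T+1$ an exceptional law, then cancel the change in the $k$-dimensional marginals by mixing in other series.

Below, $[x]$ is the point mass at $x$, $\mu(g)=\int g\,d\mu$, and $\mathrm{Ch}_\ell$ is the Chebyshev polynomial of the first kind of degree $\ell$.

## B PROOF OF THEOREM 1

### B.1 LOWER BOUND

A *pair* $(\nu,\mu)$ denotes a sequence of independent inputs, with law $\nu$ at time $T+1$ and law $\mu$ at all other times. Its *defect* is the signed measure
$$\mathrm{def}(\nu,\mu)=(\nu-\mu)\otimes\mu^{\otimes(k-1)}.$$
If a mixture of pairs has mean defect zero, its inputs at any $k$ distinct times have law $\mathbb E\mu^{\otimes k}$. The mixture is then stationary of order $k$.

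**Lemma 1.** *Every pair occurs with weight at least $(k+2)^{-2}$ in a finite mixture of pairs with mean defect zero.*

*Proof.* Let $m\in\{k+1,k+2\}$ be odd, and put $\theta_i=\sin^2(i\pi/2m)$. Every polynomial $Q$ of degree less than $m$ satisfies
$$\tfrac12Q(0)+\sum_{i=1}^{m-1}(-1)^iQ(\theta_i)-\tfrac12Q(1)=0.\tag{2}$$
Indeed, $Q(\sin^2(\omega/2))$ is a cosine polynomial of degree less than $m$, and $\sum_{i=0}^{2m-1}(-1)^i\cos(li\pi/m)=0$ for $0\le l<m$.

For $0\le i<m$, let $\beta_i=1$ if $i$ is even and $\beta_i=0$ if $i$ is odd. Set
$$w_0=\frac1{m^2},\qquad w_i=\frac2{m^2}\ \ (i>0\text{ even}),\qquad w_i=\frac{2(1-\theta_i)}{m^2\theta_i}\ \ (i\text{ odd}).$$
The identity $\sum_{l=1}^m\csc^2((2l-1)\pi/2m)=m^2$ gives $\sum_{i<m,\ i\text{ odd}}\theta_i^{-1}=(m^2-1)/2$. Hence $\sum_iw_i=1$.

Applying (2) to $Q(\theta)=(1-\theta)P(\theta)$ gives
$$\sum_iw_i(\beta_i-\theta_i)P(\theta_i)=0\qquad\text{whenever }\deg P\le k-1.$$
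Put $\mu_\theta=(1-\theta)\mu+\theta\nu$, and mix the pairs $(\mu_{\beta_i},\mu_{\theta_i})$ with weights $w_i$. The mean defect is
$$\sum_iw_i(\beta_i-\theta_i)\,(\nu-\mu)\otimes\mu_{\theta_i}^{\otimes(k-1)}=0.$$
The pair with $i=0$ is $(\nu,\mu)$. ∎

Choose $x_1$ with $K(x_1,x_1)=1$. Then $g=\phi(x_1)\in\mathcal B_K$ has $g(x_0)=0$ and $g(x_1)=1$. Apply Lemma 1 to $([x_1],[x_0])$, and take $f^*=\pm g$ with no noise.

With probability at least $(k+2)^{-2}$, all past observations equal $(x_0,0)$ and $X^{T+1}=x_1$. On this event the squared error, averaged over the two signs, is at least $1$. This proves the lower bound for every $T$.

### B.2 UPPER BOUND

Let $\mathcal F$ be compact. Call $\Psi(\mu,f,x)$ a *polynomial of degree $d$* if
$$\Psi(\mu,f,x)=\int\psi(f,x,x_1,\dots,x_d)\,d\mu^{\otimes d}$$
for some continuous $\psi$ on $\mathcal F\times\mathcal X^{d+1}$. This includes polynomials of lower degree, and degrees add under multiplication. Polynomials are jointly continuous when $\mu$ carries the weak topology.

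**Lemma 2.** *Let $k\ge2$. Let $\mathcal A$ be a polynomial of any degree such that $\mathcal A(\mu,f,x)=\mathcal A(\mu,g,x)$ whenever $f=g$ $\mu$-almost everywhere. Suppose that a polynomial $\Psi$ of degree $k-1$ satisfies, for all $\mu,f,x$,*
$$(\mathcal A(\mu,f,x)-f(x))^2\le\Psi(\mu,f,x),\qquad \int\Psi(\mu,f,\cdot)\,d\mu\le\epsilon.$$
*Then $R_\infty(\mathcal F,k)\le\epsilon$.*

*Proof.* Let $\mu_n$ be the empirical law of $X^{T-n+1},\dots,X^T$. All limits below are uniform over admissible series.

*Step 1: removing the noise.* Let $\hat g_n$ be the least squares fit to the last $n$ observations over a finite $\gamma$-net $\mathcal N\subset\mathcal F$. Comparison with the net point nearest to $f^*$ gives
$$\mu_n((\hat g_n-f^*)^2)\le\gamma^2+4\max_{g\in\mathcal N}\Big|\frac1n\sum_t\varepsilon^tg(X^t)\Big|.$$
Martingale differences satisfy $\mathbb E|\sum D_t|^{1+c}\le2\sum\mathbb E|D_t|^{1+c}$ (von Bahr & Esseen, 1965). So the right side has mean at most $\gamma^2+8|\mathcal N|n^{-c/(1+c)}$. This tends to zero if $\gamma=\gamma_n\to0$ slowly enough.

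By compactness and continuity, $\mathcal A(\mu,g,x)-\mathcal A(\mu,f,x)\to0$ uniformly as $\mu((g-f)^2)\to0$. Hence the forecaster $\hat y_n=\mathcal A(\mu_n,\hat g_n,X^{T+1})$ has risk at most
$$\mathbb E\Psi(\mu_n,f^*,X^{T+1})+o(1)\qquad(n\to\infty).$$

*Step 2: averaging over scales.* Put $n_l=J^l$ and take $T\ge J^J$. We claim that
$$\frac1J\sum_{l=1}^J\mathbb E\Big[\Psi(\mu_{n_l},f^*,X^{T+1})-\int\Psi(\mu_{n_l},f^*,\cdot)\,d\mu_{n_l}\Big]\to0\qquad(J\to\infty).\tag{3}$$
By the Stone–Weierstrass theorem, it suffices to treat $\psi=g_0(x)\prod_{i=1}^{k-1}g_i(x_i)$ with all $|g_i|\le1$. A bounded factor depending only on $f$ plays no role.

Write $n=n_l$, $m=n_{l-1}$ and $\Pi=\prod_{i\ge1}\mu_n(g_i)$. The variable $g_0(X^{T+1})\Pi$ is an average of functions of at most $k$ observations. Its mean is therefore unchanged when all times are moved back by $h\in\{1,\dots,m\}$. Such a move changes $\Pi$ by at most $2km/n$. Averaging over $h$ gives
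$$\big|\mathbb E[(g_0(X^{T+1})-\mu_n(g_0))\Pi]\big|\le\frac{2k}J+\mathbb E|\mu_m(g_0)-\mu_n(g_0)|.\tag{4}$$

We bound the last term by a standard square function estimate (cf. Jones et al., 1996). Since $k\ge2$, Herglotz's theorem gives $\mathbb E[g_0(X^t)g_0(X^{t+h})]=\int_{-\pi}^\pi e^{\mathrm ih\omega}dS(\omega)$ for a measure $S$ of mass at most $1$. With $D_n(\omega)=n^{-1}\sum_{h=0}^{n-1}e^{\mathrm ih\omega}$,
$$\mathbb E(\mu_m(g_0)-\mu_n(g_0))^2=\int|D_m-D_n|^2dS,\qquad |D_m-D_n|\le\min\Big\{2,\ n|\omega|,\ \frac{2\pi}{m|\omega|}\Big\}.$$
Sum the squared bounds over $l$. The terms with $n_l|\omega|\le1$ form a geometric series, as do those with $n_{l-1}|\omega|\ge1$, and at most one term remains. So the sum is bounded by an absolute constant. By Cauchy–Schwarz, the average of (4) over $l$ is $O(k/J+J^{-1/2})$. This proves (3).

By convexity, the forecaster $J^{-1}\sum_{l=1}^J\hat y_{n_l}$ has risk at most $\epsilon+o(1)$. ∎

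We use the polynomial $r_q$ of degree $q$ familiar from accelerated iterations (Brakhage, 1987), defined by
$$r_q(\sin^2\vartheta)=\frac{\sin((2q+1)\vartheta)}{(2q+1)\sin\vartheta}.$$
It satisfies
$$r_q(0)=1,\qquad r_q(u)^2\le1,\qquad u\,r_q(u)^2\le(2q+1)^{-2}\qquad(0\le u\le1).\tag{5}$$

**Proof of the upper bound in Theorem 1.** The ball $\mathcal B_K$ is bounded, equicontinuous and closed in the supremum norm, so it is compact. Put $q=\lfloor(k-1)/2\rfloor$ and
$$\mathcal A(\mu,f,x)=\langle(I-r_q(\Sigma_\mu))f,\phi(x)\rangle.$$
This depends on $f$ only through $\Sigma_\mu f=\int f\phi\,d\mu$. It is a polynomial of degree $q$, because
$$\langle\Sigma_\mu^jf,\phi(x)\rangle=\int f(x_1)K(x_1,x_2)\cdots K(x_j,x)\,d\mu^{\otimes j}.$$
Its squared error $\Psi=\langle r_q(\Sigma_\mu)f,\phi(x)\rangle^2$ has degree $2q\le k-1$. Since $0\preceq\Sigma_\mu\preceq I$, (5) gives
$$\int\Psi\,d\mu=\langle f,\Sigma_\mu r_q(\Sigma_\mu)^2f\rangle\le(2q+1)^{-2}\le(k-1)^{-2}.$$
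Lemma 2 completes the proof. ∎

## C PROOF OF THEOREM 2

### C.1 UPPER BOUND

*One scale.* Fix a minimal $\gamma$-net $\mathcal N$. Put $M=H(\gamma)$ and $q=\lfloor(k-1)/(4M)\rfloor$. For nonempty $V\subset\mathcal N$, let $h_V$ be the pointwise lower median of $V$. Given $\mu$ and $f$, define
$$e_V(x)=\min\big\{1,\ \big(|h_V(x)-f(x)|/\gamma-3\big)_+\big\}.$$
Run the following chain for $2M$ steps, starting from $V=\mathcal N$. At each step put $\theta=\mu(e_V)$.

- With probability $r_q(\theta)^2$, the step is *idle* and $V$ is unchanged.
- Otherwise draw $x$ from the law $e_V\,d\mu/\theta$, and draw $u$ uniformly from $[\gamma,2\gamma]$. Replace $V$ by $\{g\in V:|g(x)-f(x)|\le u\}$.

The net point nearest to $f$ is never removed. A step that is not idle has $|h_V(x)-f(x)|>3\gamma$, so it removes at least half of $V$. Hence at least $M$ steps are idle.

Output $(h,e)=(h_V,e_V)$ at a uniformly chosen idle step. If $\theta_i$ is the value of $\theta$ at step $i$, then (5) gives
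$$\mathbb E\mu(e)\le\frac1M\sum_{i=1}^{2M}\mathbb E[\theta_ir_q(\theta_i)^2]\le\frac2{(2q+1)^2}\le\frac{32M^2}{k^2}.\tag{6}$$

The probability of a move from $V$ to a proper subset $V'$ is
$$\frac{1-r_q(\theta)^2}\theta\int e_V(x)\,\mathbb P_u(V\to V'\mid x)\,d\mu(x).$$
The fraction is a polynomial in $\theta$. The integrand is continuous in $(f,x)$, because the threshold $u$ is uniform. Thus every transition probability is a polynomial of degree $2q$ in the sense of Appendix B.2, and it is unchanged if $f$ is modified on a $\mu$-null set. The probability of each trajectory, and hence $\mathbb Ee(x)$, has degree $4Mq\le k-1$.

*All scales.* Run independent chains at $\gamma_j=2^{-j}$ for $1\le j\le J$, with outputs $(h_j,e_j)$. Set $y_0=0$. Let $y_j$ be the point of $[y_{j-1}-12\gamma_j,\ y_{j-1}+12\gamma_j]$ nearest to $h_j(x)$.

Let $j$ be the first index with $|h_j(x)-f(x)|>4\gamma_j$, or $J+1$ if there is none. By induction, $y_i=h_i(x)$ for $1\le i<j$. Therefore $|y_{j-1}-f(x)|\le8\gamma_j$ and $|y_J-y_{j-1}|\le24\gamma_j$. Since $e_j(x)=1$ if $j\le J$,
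$$(y_J-f(x))^2\le1024\Big(\sum_{i\le J}\gamma_i^2e_i(x)+\gamma_{J+1}^2\Big).$$
Apply Lemma 2 with $\mathcal A=\mathbb Ey_J$ and with $\Psi$ equal to the mean of the right side. Using (6) and $e_i\le1$, and letting $J\to\infty$, proves part (a).

The unit ball of $W$ has supremum-norm log covering number $O(\gamma^{-1/\alpha})$ (Birman & Solomyak, 1967). So the compact class $\mathcal S_{p,s}$ has $H(\gamma)\le C_{s,\alpha}(\log2p+\gamma^{-1/\alpha})$. For $\alpha\ge2$ the series $\sum_j4^{-j}2^{2j/\alpha}$ converges, which gives the upper bound in (b) for $k\ge2$. For $k=1$, use the zero forecast.

### C.2 LOWER BOUND

For $p=1$, apply Appendix B.1 to $g(x)=x$. For $p\ge2$, let $d=\lfloor\log_2p\rfloor$. Encode $v\in\mathbb F_2^d$ as the input $(\langle a,v\rangle)_{a\in\mathbb F_2^d}\in\{0,1\}^{2^d}$, padded with zeros. Each map $v\mapsto\langle a,v\rangle$ is then a coordinate function, so it belongs to $\mathcal S_{p,s}$.

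Let $\nu$ be uniform on $\mathbb F_2^d$. Let $G$ be the span of $j$ independent uniform vectors, and let $\mu_G$ be uniform on $G$. Put $\mu_{G,\theta}=(1-\theta)[0]+\theta\mu_G$ and
$$D(\theta,z)=\mathbb E_G\big[(\nu-\mu_G)\otimes\mu_{G,\theta}^{\otimes(k-1)}\big],\qquad z=2^{-j}.$$
Let $\mathcal C$ be the convex hull of the signed measures $\pm D(\theta,2^{-j})$, for $\theta\in[0,1]$ and $0\le j<d$.

**Lemma 3.** *For $z_*=2^{1-d}$ and $\theta_*=\min\{1,(d/8k)^2\}$, we have $D(\theta_*,z_*)\in18e^{-d/3}\,\mathcal C$.*

*Proof.* The Fourier coefficient of $\mathbb E\mu_G^{\otimes i}$ at $(a_1,\dots,a_i)$ is the probability that all the $a_l$ annihilate $G$. This probability is $z^{\mathrm{rank}(a_1,\dots,a_i)}$. Hence $\mathbb E\mu_G^{\otimes i}$ is a polynomial in $z$ of degree at most $i$, whose value at $z=0$ is $\nu^{\otimes i}$. Expanding $\mu_{G,\theta}=[0]+\theta(\mu_G-[0])$ yields
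$$D(\theta,z)=\sum_{r<k}\theta^rD_r(z),\qquad \deg D_r\le r+1,\qquad D_r(0)=0.$$

The set $\mathcal C$ is compact, convex and symmetric in a finite-dimensional space. Take any linear functional bounded by $1$ on $\mathcal C$, and write its value at $D(\theta,z)$ as $F(\theta,z)=\sum_r\theta^rF_r(z)$. By the separation theorem, it suffices to show that $|F(\theta_*,z_*)|\le18e^{-d/3}$.

V. A. Markov's inequality (Rivlin, 1990) states that a polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, has $r$th derivative bounded there by $\prod_{i=0}^{r-1}(k^2-i^2)/(2i+1)$. After rescaling to $[0,1]$, it gives
$$|F_r(2^{-j})|\le B_r:=\frac{(2k)^{2r}}{(2r)!}\qquad(0\le j<d).$$

We claim that $|F_r(z_*)|\le9\cdot2^rz_*B_r$. This is immediate if $r\ge d-1$. Otherwise, interpolate $F_r(z)/z$ at the nodes $2^{-i}$, $0\le i\le r$, where its absolute value is at most $2^rB_r$. Since $0<z_*<2^{-r}$, the absolute values of the Lagrange basis polynomials at $z_*$ sum to at most
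$$\sum_{i=0}^r\ \prod_{l=1}^i\frac1{1-2^{-l}}\ \prod_{l=1}^{r-i}\frac1{2^l-1}\le3.5\times2.4<9.$$
This proves the claim. Summing over $r$,
$$|F(\theta_*,z_*)|\le9z_*\cosh\big(2k\sqrt{2\theta_*}\big)\le18\cdot2^{-d}e^{\sqrt2d/4}\le18e^{-d/3}.\qquad∎$$

By Lemma 1, the negative of any defect is a nonnegative combination of defects of total weight at most $(k+2)^2-1$. For any three laws,
$$(\nu_1-\nu_2)\otimes\mu^{\otimes(k-1)}=\mathrm{def}(\nu_1,\mu)-\mathrm{def}(\nu_2,\mu).$$
Hence every element of $\mathcal C$ is a nonnegative combination of defects of total weight at most $(k+2)^2$.

Take $j=d-1$, and mix the pairs $((1-\theta_*)[0]+\theta_*\nu,\ \mu_{G,\theta_*})$ over $G$. The mean defect is $\theta_*D(\theta_*,z_*)$. By Lemma 3, we can cancel it by adding pairs of total weight at most
$$18e^{-d/3}\theta_*(k+2)^2\le\tfrac{81}{32}d^2e^{-d/3}<13.$$
After normalization we obtain a series that is stationary of order $k$, in which the original mixture has weight at least $1/14$.

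In the original mixture, all past inputs lie in the proper subspace $G$. The input $v^{T+1}$ lies outside $G$ with probability at least $\theta_*/2$. Choose $f^*=\langle a,\cdot\rangle$ with $a$ uniform and independent of the inputs, and use no noise. On that event, $f^*(v^{T+1})$ is a fair bit given the data, so the conditional risk is at least $1/4$. Therefore $R_T(\mathcal S_{p,s},k,0)\ge\theta_*/112$ for every $T$. ∎

## D PROOF OF THEOREM 3

### D.1 ONLINE ERROR

Put $t_m=T+1-n+m$. The forecasts $\hat y_m^{t_m}$, $1\le m\le n$, form one run of the Vovk–Azoury–Warmuth algorithm. We include its regret calculation for completeness.

**Proposition 1.** *We have*
$$\frac1n\sum_{m=1}^n\mathbb E\big(\hat y_m^{t_m}-f^*(X^{t_m})\big)^2\le2\lambda+64\sigma^{-2c}+8\sigma^{1-c}\Gamma(\lambda)/n.$$

*Proof.* Write $\phi_m,U_m,\hat y_m,f_m$ for the feature, clipped response, forecast and value of $f^*$ at time $t_m$. Put $V_m=n\lambda I+\sum_{i\le m}\phi_i\otimes\phi_i$, $w_m=\sum_{i\le m}U_i\phi_i$ and $h_m=\langle\phi_m,V_m^{-1}\phi_m\rangle$. Define
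$$\Phi_m=\min_g\Big\{n\lambda\|g\|_K^2+\sum_{i\le m}(\langle g,\phi_i\rangle-U_i)^2\Big\}=\sum_{i\le m}U_i^2-\langle w_m,V_m^{-1}w_m\rangle.$$
The Sherman–Morrison formula gives
$$\Phi_m-\Phi_{m-1}=(1-h_m)U_m^2-2U_m\hat y_m+\frac{\hat y_m^2}{1-h_m}\ge(\hat y_m-U_m)^2-h_mU_m^2.$$
Sum over $m$, and bound $\Phi_n$ by taking $g=f^*$:
$$\sum_m\big[(\hat y_m-U_m)^2-(f_m-U_m)^2\big]\le n\lambda+\sum_mh_mU_m^2.\tag{7}$$
The matrix determinant lemma gives $\sum_mh_m\le-\sum_m\log(1-h_m)\le\Gamma(\lambda)$.

The variables $h_m,\hat y_m,f_m$ are $\mathcal G^{t_m}$-measurable. Since $\mathbb E[|Y^t|^{1+c}\mid\mathcal G^t]\le4$,
$$\big|\mathbb E[U_m\mid\mathcal G^{t_m}]-f_m\big|\le4\sigma^{-c},\qquad \mathbb E[U_m^2\mid\mathcal G^{t_m}]\le4\sigma^{1-c}.$$
So each summand on the left of (7) has conditional mean at least $\frac12(\hat y_m-f_m)^2-32\sigma^{-2c}$. Taking expectations in (7) finishes the proof. ∎

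### D.2 SHIFT ERROR

Put $\Theta=\mathrm{Ch}_\ell(2(1+\lambda)^b-1)\ge1$ and
$$P(u)=\frac{1-\mathrm{Ch}_\ell(2u^b-1)/\Theta}{1+\lambda-u}.$$
The numerator vanishes at $u=1+\lambda$, so $P$ is a polynomial of degree $b\ell-1$. On $[0,1]$ it differs from $(1+\lambda-u)^{-1}$ by at most $1/(\lambda\Theta)$. With $\xi=\min\{b\lambda,1\}$,
$$\Theta\ge\mathrm{Ch}_\ell(1+2\xi)\ge\tfrac12(1+2\sqrt\xi)^\ell\ge\tfrac12e^{\ell\sqrt\xi}.$$
Define $\tilde y_m^t=\langle\phi^t,P(I-\Sigma_m^t)v_m^t\rangle$. Since $\|v_m^t\|\le\sigma$,
$$|\tilde y_m^t-\hat y_m^t|\le\Delta:=2\sigma\lambda^{-1}e^{-\ell\sqrt\xi}.\tag{8}$$

The coefficients of $\mathrm{Ch}_\ell(2u-1)$ alternate in sign, so their absolute values sum to $\mathrm{Ch}_\ell(3)\le6^\ell/2$. The power series of $(1+\lambda-u)^{-1}$ has positive coefficients summing to $1/\lambda$. Hence the absolute values of the coefficients of $P$ sum to at most $(6^\ell-1)/\lambda$.

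The operator $I-\Sigma_m^t$ is an average of $n$ contractions, each equal to $I$ or to some $I-\phi^i\otimes\phi^i$. Expanding its powers writes $\tilde y_m^t-f^*(X^t)$ as a linear combination of functions bounded by $1$. Each function involves $X^t$ and at most $b\ell$ observations. The total absolute weight is at most $6^\ell\sigma/\lambda$.

The square is therefore a combination of functions bounded by $1$, each involving at most $2b\ell+1\le k$ observations, with total absolute weight at most $36^\ell\sigma^2/\lambda^2$. One time shift changes the mean of each such function by at most $2\,\mathrm{disc}_k$. After $n-m$ shifts,
$$\mathbb E\big(\tilde y_m^{T+1}-f^*(X^{T+1})\big)^2\le\mathbb E\big(\tilde y_m^{t_m}-f^*(X^{t_m})\big)^2+2n\,36^\ell\sigma^2\lambda^{-2}\mathrm{disc}_k.$$
Using (8) at both times gives
$$\mathbb E\big(\hat y_m^{T+1}-f^*(X^{T+1})\big)^2\le4\,\mathbb E\big(\hat y_m^{t_m}-f^*(X^{t_m})\big)^2+6\Delta^2+4n\,36^\ell\sigma^2\lambda^{-2}\mathrm{disc}_k.$$
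Average over $m$, then apply convexity and Proposition 1. This proves Theorem 3. ∎

## E PROOF OF THEOREM 4

Put $B=2(1/c+1/\zeta+3)+1$ and $A=8B$.

### E.1 UPPER BOUND

We first show that $\Gamma(\lambda)=O(\lambda^{-1/(2\alpha)})$. Fix $\mu$ and $i\ge1$. For each coordinate, cut $[0,1]$ into at most $2i$ open intervals, each with length and marginal mass at most $1/i$. If $f_j$ and its first $\alpha-1$ derivatives vanish at all endpoints, Taylor's formula gives $\mu(f_j^2)\le i^{-2\alpha}\|f_j\|_W^2$.

Since $\|f\|_K^2=p\sum_j\|f_j\|_W^2$, we obtain $\mu(f^2)\le i^{-2\alpha}\|f\|_K^2$ on a subspace of codimension at most $3p\alpha i$. So the $i$th eigenvalue of $\Sigma_\mu$ is $O(i^{-2\alpha})$, uniformly in $\mu$. The bound on $\Gamma$ follows by summation.

Set
$$\lambda=\max\Big\{T^{-\zeta},\frac{24B^2\log^2k}{kL}\Big\},\qquad \sigma=\lambda^{-1/(2c)},\qquad n=\lceil\lambda^{-1/\zeta}\rceil\le T.$$
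The zero forecast handles the cases where $\lambda>1$ or $k$ is bounded by a constant. We may thus assume that $k^{-2}\le\lambda\le1$ and $L\ge A\log k\ge16$.

Since $1/\zeta=(1+c)/(2c)+1/(2\alpha)$, the first three terms in Theorem 3 are $O(\lambda)$. Also $\sigma^2n/\lambda^2\le\lambda k^B$.

Choose $\ell=\lfloor L/8\rfloor$ and $b=\lfloor k/(3\ell)\rfloor$. Then $2b\ell<k$, and
$$\ell\ge\frac L{16}\ge\frac B2\log k,\qquad b\ell^2\lambda\ge\frac{kL\lambda}{96}\ge\frac{B^2}4\log^2k.$$
Hence $e^{-2\ell\sqrt{\min\{b\lambda,1\}}}\le k^{-B}$. Moreover, $36^\ell\delta\le e^{L/2}\delta\le\sqrt\delta\le k^{-B}$. So the last term in Theorem 3 is $O(\lambda)$ as well.

### E.2 LOWER BOUND

*The term $1/(kL)$.* Put $\ell=\lfloor L\rfloor\ge1$, and take the input series of Appendix B.1 at order $\ell$. Keep each input independently with probability $\tau=(\ell+1)/(e^2k)$, and otherwise replace it by $x_0$.

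If $\ell=k$, the result is stationary of order $k$. Otherwise, compare two $k$-tuples of times conditionally on the same pattern of kept positions. Their laws agree when at most $\ell$ positions are kept. Thus
$$\mathrm{disc}_k\le\binom k{\ell+1}\tau^{\ell+1}\le e^{-(\ell+1)}\le\delta.$$
With probability at least $\tau/(\ell+2)^2$, the past inputs all equal $x_0$ and the next input is $x_1$. As before, the risk is at least this probability, which has order $1/(kL)$.

*The term $T^{-\zeta}$.* This is a standard Assouad construction. Let $m=\lceil T^{\zeta/(2\alpha)}\rceil$ and $\gamma=c_0m^{-\alpha}$, for a small constant $c_0\le1/8$. Let the first input coordinate be uniform on the $m$ points $(i-\frac12)/m$, and let the other coordinates be zero. Disjoint smooth bumps show that $\mathcal B_K$ realizes every pattern of values in $\{0,\gamma\}$ at these points.

Where $f^*=0$, set $Y=0$. Where $f^*=\gamma$, let $Y=\gamma/\varrho$ with probability $\varrho=(4\gamma^{1+c})^{1/c}$, and let $Y=0$ otherwise. Draw the observations independently. Assumption 1 holds, since the conditional moment is at most $4\gamma^{1+c}\varrho^{-c}=1$.

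Changing $f^*$ at one point changes the law of the sample by at most $T\varrho/m\le1/2$ in total variation. Under the uniform prior on patterns, the risk at each point is therefore at least $\gamma^2/8$, which has order $T^{-\zeta}$. ∎

## F PROOF OF COROLLARY 2

*Lower bound.* Use Lemma 1, with exceptional time $T$, to obtain a binary series $(I^t)$ that is stationary of order $k$. With probability at least $(k+2)^{-2}$, it has $I^T=1$ and $I^t=0$ for all $t<T$.

Let the $\xi^t$ be independent fair signs, independent of $(I^t)$. Put $\varepsilon^t=\xi^tI^t/2$ and $Y^t=\sum_{i\ge0}a^i\varepsilon^{t-i}$, with $a=\pm1/2$. Then $|Y^t|\le1$. Each joint moment of degree at most $k$ is an absolutely convergent sum of terms involving at most $k$ of the $I^t$, so it is shift invariant.

On the event above, the data are $0,\dots,0,\xi^T/2$ for both values of $a$. The two targets are $\pm\xi^T/4$, so the average squared error is at least $1/16$.

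*Upper bound.* Follow Appendix D with $X^t=Y^{t-1}$, $K(x,x')=xx'$, $n=T$ and $\sigma=b=1$. No response is clipped and $U_m^2\le1$, so the bias term is absent.

With $\ell=\lfloor(k-2)/4\rfloor$, the variable $(\tilde y_m^t-aY^{t-1})^2$ is an ordinary polynomial in the observations of degree at most $4\ell+2\le k$. Its mean is shift invariant, so the discrepancy term is absent too. The risk is at most
$$8\lambda+\frac{32\log(1+1/\lambda)}T+24\lambda^{-2}e^{-2\ell\sqrt\lambda}.$$
Take $\lambda=\max\{1/T,\ C'\log^2k/k^2\}$ with $C'$ a large constant, and use the zero forecast if $\lambda>1$ or $k<6$. ∎
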